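\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\ga}{\gamma}

\title{A short proof of constant payoff for games without fast cycles
and for slowly varying weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Oliu-Barton \cite{OB20} stated that, in a class of finite stochastic games
containing absorbing games and two-state games, a natural pair of Markov
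strategies earns the limit value on every fraction of the game as the largest
stage weight tends to zero. As printed, the statement has a two-state
counterexample. We give a short proof of a corrected version. The conclusion
holds whenever every cycle of distinct states contains a transition of
probability $O(\la)$ under the chosen $\la$-discounted optimal strategies. This
covers both cases that the argument of \cite{OB20} treats, absorbing games and
critical optimal transitions. The same proof applies to every finite game if the
weights vary slowly in the sense of Ziliotto. It consists in differentiating the
Shapley equation and telescoping two sums. We also treat two-state games whose
limit chain is aperiodic.

\tableofcontents

\section{Introduction}

\paragraph{Model.}
We work with Shapley's zero-sum stochastic games \cite{Sh53}. The data are a state
space $K=\{1,\dots,n\}$, finite action sets $I$ and $J$, a reward function
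$g:K\times I\times J\to\R$ and a transition function
$q:K\times I\times J\to\Delta(K)$. At stage $m\ge1$ both players know the past and
the state $k_m$, and they simultaneously pick actions $i_m$ and $j_m$. Player~2
pays $g(k_m,i_m,j_m)$ to Player~1, and $k_{m+1}$ is drawn from
$q(\cdot\,|\,k_m,i_m,j_m)$. Rewards are averaged with an \emph{evaluation}
$\theta=(\theta_m)_{m\ge1}$, a sequence of nonnegative weights with sum $1$. We put
$\|\theta\|=\max_m\theta_m$. The weights $\la(1-\la)^{m-1}$ give the
$\la$-discounted game, and equal weights on $\{1,\dots,T\}$ give the $T$-stage game.

\paragraph{Selected past results.}
The discounted game has a value $v_\la^k$ from each initial state $k$ \cite{Sh53}.
Bewley and Kohlberg \cite{BK76} expanded the vector $v_\la$ in fractional powers of
$\la$. Hence it has a limit $v$ as $\la\to0$, and $v_\la=v+O(\la^s)$ for some
$s>0$. Ziliotto \cite{Z16} showed that, for such an $s$, the value of the
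$\theta$-evaluated game tends to $v$ when
\[
D_s(\theta):=\sum_{m\ge1}|\theta_{m+1}^s-\theta_m^s|
\]
tends to $0$. He also showed that $\|\theta\|\to0$ is enough in the absorbing
games of Kohlberg \cite{K74}, but not in general.

\paragraph{The constant-payoff property.}
Sorin, Venel and Vigeral \cite{SVV10} asked whether good strategies can collect the
value at a constant rate, so that the first stages, of total weight $t$, contribute
about $tv^k$.
\begin{itemize}
\item \emph{Discounted evaluations.} Sorin and Vigeral \cite{SV18} treated absorbing
games. Oliu-Barton and Ziliotto \cite{OBZ18}, joined by Catoni in the published
version \cite{COZ21}, treated all finite games using Markov chains with rare
transitions.
\item \emph{Other evaluations.} Theorem~2.4 of \cite{OB20} asserts the property as
$\|\theta\|\to0$ under two conditions $(H1)$ and $(H2)$ on $q$. Its argument
identifies the limit of the state process and compares it with the discounted
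case. This is carried out for absorbing games, and for games whose optimal
transition matrix is \emph{critical}, that is, of the form $\Id+\la A+o(\la)$. The
later paper \cite{OB22} concerns absorbing games and a class of ``smooth'' games.
Ragel and Ziliotto \cite{RZ25} treated $T$-stage games by applying \cite{COZ21} on
well-chosen blocks of stages, during which the strategies are kept stationary.
\end{itemize}

\paragraph{Main result.}
Theorem~2.4 of \cite{OB20} is false in its printed generality
(Example~\ref{ex:swap}), and assuming aperiodicity does not repair it
(Example~\ref{ex:purg}). Theorem~\ref{thm:main} proves its limit formula, for the
same strategies, in three cases:
\begin{itemize}
\item as $\|\theta\|\to0$, when optimal play has no fast cycle, which includes
absorbing games and critical optimal transitions;
\item as $D_s(\theta)\to0$, in every finite game, with or without $(H1)$ and $(H2)$;
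\item as $\|\theta\|\to0$, in two-state games whose limit chain is aperiodic.
\end{itemize}
The first two cases have a common proof. Its only inputs are the Shapley equation
and the Bewley--Kohlberg expansions. It uses no decomposition into cycles and no
limit process, and the discounted case is a consequence rather than an ingredient.

Several of the ideas have precedents. The reduction to the near constancy of
$\E[v^{k_m}]$ and the use of the derivative $v'_\la$ appear in \cite{OBZ18}, which
builds on work of Davini, Fathi, Iturriaga and Zavidovique. Differentiating the
value of a matrix game goes back to Mills \cite{M56}. The two estimates in
Lemma~\ref{lem:sum} adapt the proofs of Theorem~3 and Proposition~2 of \cite{Z16},
which follow an argument of Neyman. What we add is the use of the vector
$w_\la=v_\la-\la v'_\la$. Its expectation changes by only $o(\la)$ in one stage of
optimal play. Applying the same estimates to $w_\la$ replaces the analysis of the
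Markov chain.

\section{Stochastic games}

Fix a finite game and an initial state $k$.

\subsection{Strategies}
A \emph{strategy} assigns a mixed action to each finite history. It is
\emph{stationary} if that mixed action is a function of the current state. A pair
of strategies $(\si,\tau)$ determines a law $\PP^k_{\si,\tau}$ on plays, with
expectation $\E^k_{\si,\tau}$.

\subsection{The cumulated payoffs}
For $t\in[0,1]$, let $\varphi(\theta,t)$ be the first $M\ge1$ with
$\theta_1+\dots+\theta_M\ge t$, or $+\infty$ if there is none. Set
\[
\ga_\theta^k(\si,\tau;t):=\E^k_{\si,\tau}\Big[\sum_{m=1}^{\varphi(\theta,t)}
\theta_m\,g(k_m,i_m,j_m)\Big].
\]
The stages after $\varphi(\theta,t)$ have total weight at most $1-t$, so
\begin{equation}\label{eq:tail}
|\ga_\theta^k(\si,\tau;1)-\ga_\theta^k(\si,\tau;t)|\le(1-t)\|g\|_\infty .
\end{equation}

\subsection{Optimal and asymptotically optimal strategies}
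We use two classical facts.
\begin{itemize}
\item (Shapley \cite{Sh53}.) The vector $v_\la\in\R^n$ is characterized by the
property that, for each state $\ell$, $v_\la^\ell$ is the value of the matrix game
\[
G_\la^\ell(i,j):=\la g(\ell,i,j)+(1-\la)\sum_{\ell'}q(\ell'\,|\,\ell,i,j)\,v_\la^{\ell'}.
\]
A stationary strategy is optimal from every initial state exactly when it
prescribes, at each $\ell$, an optimal mixed action of $G_\la^\ell$.
\item (Bewley and Kohlberg \cite{BK76}.) Such optimal stationary strategies
$x_\la,y_\la$ can be chosen so that $x_\la$, $y_\la$ and $v_\la$ are \emph{Puiseux
series} near $0$, that is, convergent power series in $\la^{1/L}$ for some integer
$L\ge1$.
\end{itemize}
Fix any such family $(x_\la,y_\la)$, extended to $\la=0$ by continuity, and any
$s>0$ with $v_\la=v+O(\la^s)$. Let $Q_\la$ be the transition matrix and $g_\la$ the
column vector of expected stage rewards under $(x_\la,y_\la)$. Their entries are
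Puiseux series too.

\begin{definition}\label{def:opt}
Pairs $(\si^\theta,\tau^\theta)$ are \emph{asymptotically optimal} along a sequence
of evaluations if, along that sequence,
\[
\liminf\,\inf_\tau\ga^k_\theta(\si^\theta,\tau;1)\ \ge\ v^k\ \ge\
\limsup\,\sup_\si\ga^k_\theta(\si,\tau^\theta;1).
\]
\end{definition}

\subsection{The general constant payoff conjecture}
The strategies of \cite{OB20} use, as discount rate, the share of the current stage
in the remaining weight:
\begin{equation}\label{eq:strat}
R_m:=\sum_{m'\ge m}\theta_{m'},\qquad \la_m:=\frac{\theta_m}{R_m},\qquad
(\si^\theta_m,\tau^\theta_m):=(x_{\la_m},y_{\la_m}).
\end{equation}
Play is irrelevant once $R_m=0$. The property under study is
\begin{equation}\label{eq:cp}
\ga_\theta^k(\si^\theta,\tau^\theta;t)\longrightarrow tv^k
\qquad\text{for every }t\in[0,1].
\end{equation}

Condition $(H1)$ of \cite{OB20} requires
\[
q(\ell'\,|\,\ell,i,j)\,q(\ell\,|\,\ell',i',j')\,q(\ell''\,|\,\ell,i'',j)=0
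\]
for all distinct states $\ell,\ell',\ell''$ and all actions with $i\ne i''$.
Condition $(H2)$ is the same with the players exchanged. Theorem~2.4 of \cite{OB20}
claims that they imply \eqref{eq:cp} as $\|\theta\|\to0$. The following chain, taken
from \cite[Section~2.1]{Z16}, shows that they do not.

\begin{example}\label{ex:swap}
Each player has one action, and the state alternates between state $1$, with reward
$1$, and state $2$, with reward $0$. With only two states, $(H1)$ and $(H2)$ hold.
Here $v_\la^1=1/(2-\la)$, so $v^1=1/2$. Let $\theta^{(T)}$ put weight $1/T$ on each
of the stages $1,3,\dots,2T-1$. Then $\|\theta^{(T)}\|\to0$, but from state $1$ the
cumulated payoff at time $t$ tends to $t$ rather than $t/2$.
\end{example}

\subsection{Main result}
One must therefore restrict either the transitions or the evaluations.

\begin{definition}
An ordered pair of distinct states $(\ell,\ell')$ is \emph{slow} if
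$Q_\la^{\ell,\ell'}=O(\la)$, and \emph{fast} otherwise. A \emph{fast cycle} is a
directed cycle made of fast pairs. The game is \emph{absorbing} if
$q(\ell\,|\,\ell,i,j)=1$ for all $\ell\ne k$ and all $i,j$.
\end{definition}

\begin{theorem}\label{thm:main}
The strategies \eqref{eq:strat} satisfy \eqref{eq:cp} in each of the following cases:
\begin{itemize}
\item[(a)] there is no fast cycle, and $\|\theta\|\to0$;
\item[(b)] the game is arbitrary, and $D_s(\theta)\to0$;
\item[(c)] $n=2$, $Q_0\ne\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$,
and $\|\theta\|\to0$.
\end{itemize}
They are asymptotically optimal in case (b), and also in absorbing games as
$\|\theta\|\to0$.
\end{theorem}

\begin{corollary}\label{cor}
Property \eqref{eq:cp} holds as $\|\theta\|\to0$ if the game is absorbing, or if
$Q_\la=\Id+\la A+o(\la)$ for some matrix $A$, or if the evaluations are
nonincreasing.
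\end{corollary}

Indeed, in an absorbing game every fast pair starts at $k$, and in the second case
no pair is fast. In the third case $D_s(\theta)=\|\theta\|^s$. That case includes
discounted games, and $T$-stage games without the blocks of \cite{RZ25}.

As written, Definition~2.3 of \cite{OB20} tests asymptotic optimality only along
discounted evaluations. There it holds in every game, since \eqref{eq:strat} reduces
to $(x_\la,y_\la)$. Along arbitrary evaluations it can fail in cases (a) and (c),
whatever the strategies (Example~\ref{ex:opt}).

\section{Proofs}

Cases (a) and (b) follow from two approximate identities, where $t<1$ and
$M=\varphi(\theta,t)$:
\begin{itemize}
\item the cumulated payoff is close to $v^k-(1-t)\,\E[v^{k_{M+1}}]$, by the Shapley
equation;
\item $\E[v^{k_{M+1}}]$ is close to $v^k$, by the derivative of that equation.
\end{itemize}
Sections~\ref{sec:prelim} and~\ref{sec:main} contain the whole proof of these two
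cases, and so of Corollary~\ref{cor}. We then turn to optimality, to two-state
games, and to two examples.

\subsection{Preliminaries}\label{sec:prelim}
For small $\la>0$ put $w_\la:=v_\la-\la v'_\la$, where $v'_\la=dv_\la/d\la$, and
put $v_0:=w_0:=v$.

\begin{lemma}\label{lem:id}
There are $\bar\la>0$ and $C>0$ such that, for all $\la,\mu\in[0,\bar\la)$,
\begin{align}
v_\la-(1-\la)Q_\la v_\la&=\la g_\la,\label{eq:v}\\
w_\la-Q_\la w_\la&=\la Q_\la(v_\la-w_\la),\label{eq:w}\\
\max\big(\|v_\la-v_\mu\|_\infty,\|w_\la-w_\mu\|_\infty\big)
&\le C|\la^s-\mu^s|.\label{eq:lip}
\end{align}
\end{lemma}

\begin{proof}
Both $v_\la$ and $w_\la$ are Puiseux series with constant term $v$ and no exponent
in $(0,s)$. Their derivatives are thus $O(\la^{s-1})$, which gives \eqref{eq:lip}.
By continuity, it suffices to prove the two identities for $\la>0$.

Fix a state $\ell$, and omit it from $x_\la$, $y_\la$ and $G_\la$. Identity
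\eqref{eq:v} says that $v_\la^\ell=x_\la G_\la y_\la$. By optimality,
$\mu\mapsto x_\mu G_\la y_\la$ has a maximum at $\mu=\la$, and
$\mu\mapsto x_\la G_\la y_\mu$ has a minimum there. Both derivatives vanish, so the
product rule gives $(v_\la^\ell)'=x_\la G'_\la y_\la$. Hence
$w_\la^\ell=x_\la(G_\la-\la G'_\la)y_\la$. In this matrix the rewards cancel:
\[
(G_\la-\la G'_\la)(i,j)=\sum_{\ell'}q(\ell'\,|\,\ell,i,j)\,
\big(v_\la-\la v'_\la+\la^2v'_\la\big)^{\ell'}.
\]
Therefore $w_\la=Q_\la(w_\la+\la^2v'_\la)$, which is \eqref{eq:w}.
\end{proof}

By \eqref{eq:tail}, it is enough to prove \eqref{eq:cp} for $t<1$. Fix such a $t$ and
let $M=\varphi(\theta,t)$. Then
\begin{equation}\label{eq:clock}
R_m\ge1-t\ \text{ and }\ \la_m\le\frac{\theta_m}{1-t}\ \text{ for }m\le M,
\qquad 0\le(1-t)-R_{M+1}\le\|\theta\|.
\end{equation}
Since $\theta_m\to0$ as $m\to\infty$, we have $\|\theta\|^s\le D_s(\theta)$. So in
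all three cases $\delta:=\|\theta\|/(1-t)$ tends to $0$, and we may assume
$\delta<\bar\la$.

Given a pair of strategies, let the row vector $p_m$ be the law of $k_m$. Let $N$ be
the number of \emph{jumps}, that is, of stages $m\le M$ with $k_{m+1}\ne k_m$.

\begin{lemma}\label{lem:sum}
Let $(f_\la)$ be either $(v_\la)$ or $(w_\la)$, and let $a_m=\rho_mp_m$ with
$1\ge\rho_1\ge\dots\ge\rho_{M+1}\ge0$. For every pair of strategies,
\[
\Big|\sum_{m=1}^M(a_m-a_{m+1})f_{\la_m}-(a_1-a_{M+1})v\Big|
\le C\min\Big\{\delta^s\big(1+2\E[N]\big),\ \frac{4D_s(\theta)}{(1-t)^s}\Big\}.
\]
\end{lemma}

\begin{proof}
We must bound $S=\sum_{m=1}^M(a_m-a_{m+1})u_m$, where $u_m=f_{\la_m}-v$. By
\eqref{eq:lip}, $\|u_m\|_\infty\le C\delta^s$. The first bound follows from
\[
\|a_m-a_{m+1}\|_1\le\rho_m-\rho_{m+1}+2\,\PP(k_{m+1}\ne k_m).
\]
For the second, sum by parts:
\[
|S|=\Big|a_1u_1-a_{M+1}u_M+\sum_{m<M}a_{m+1}(u_{m+1}-u_m)\Big|
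\le2C\delta^s+C\sum_{m<M}|\la_{m+1}^s-\la_m^s|.
\]
Moreover,
\[
|\la_{m+1}^s-\la_m^s|\le R_{m+1}^{-s}\,|\theta_{m+1}^s-\theta_m^s|
+\|\theta\|^s\big(R_{m+1}^{-s}-R_m^{-s}\big).
\]
Summing over $m<M$ and using $R_M\ge1-t$, we get
$|S|\le C(1-t)^{-s}\big(3\|\theta\|^s+D_s(\theta)\big)$. It remains to use
$\|\theta\|^s\le D_s(\theta)$.
\end{proof}

\subsection{The constant payoff in cases (a) and (b)}\label{sec:main}
Let the players use $(\si^\theta,\tau^\theta)$, so that $p_{m+1}=p_mQ_{\la_m}$.

We first check that the bound in Lemma~\ref{lem:sum} tends to $0$. In case (b) this
is the hypothesis. In case (a), any $n$ successive jumps visit some state twice, so
one of them is slow. The probability of a slow jump at stage $m$ is $O(\la_m)$, and
$\sum_{m\le M}\la_m\le1/(1-t)$ by \eqref{eq:clock}. Hence
\[
\E[N]\le n\big(1+\E[\text{number of slow jumps}]\big)=O(1),
\]
while $\delta\to0$.

Now take \eqref{eq:v} at $\la=\la_m$ and multiply it on the left by $R_mp_m$. Since
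$R_m\la_m=\theta_m$ and $R_m(1-\la_m)=R_{m+1}$, we obtain
\begin{equation}\label{eq:first}
\ga_\theta^k(\si^\theta,\tau^\theta;t)
=\sum_{m=1}^M(R_mp_m-R_{m+1}p_{m+1})v_{\la_m}
=v^k-R_{M+1}\,p_{M+1}v+o(1),
\end{equation}
where the last step is Lemma~\ref{lem:sum} with $\rho_m=R_m$. Likewise,
Lemma~\ref{lem:sum} with $\rho_m=1$, followed by \eqref{eq:w} multiplied by $p_m$,
gives
\[
v^k-p_{M+1}v=\sum_{m=1}^M(p_m-p_{m+1})w_{\la_m}+o(1)
=\sum_{m=1}^M\la_m\,p_{m+1}(v_{\la_m}-w_{\la_m})+o(1).
\]
By \eqref{eq:lip} and \eqref{eq:clock}, the last sum is at most $2C\delta^s/(1-t)$
in absolute value. Thus $p_{M+1}v\to v^k$. As $R_{M+1}\to1-t$, the right-hand side
of \eqref{eq:first} tends to $tv^k$. \qed

\subsection{Asymptotic optimality}
Let Player~1 use $\si^\theta$ against an arbitrary $\tau$, and let $p_m$ be the
resulting laws. Since $x_{\la_m}$ is optimal in each $G^\ell_{\la_m}$,
\[
\theta_m\,\E[g(k_m,i_m,j_m)]\ge(R_mp_m-R_{m+1}p_{m+1})v_{\la_m}\qquad(m\le M).
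\]
In case (b), the bound in Lemma~\ref{lem:sum} tends to $0$ uniformly in $\tau$. The
same is true in an absorbing game, because there $N\le1$. Summing over $m\le M$ and
using \eqref{eq:tail} and $\|v\|_\infty\le\|g\|_\infty$, we find
\[
\inf_\tau\ga_\theta^k(\si^\theta,\tau;1)\ge v^k-2(1-t)\|g\|_\infty-o(1).
\]
As $t<1$ is arbitrary, this proves the first inequality of
Definition~\ref{def:opt}. The second is symmetric. \qed

\subsection{Games with two states}
We prove case (c). Put $c_\la=Q_\la^{1,2}+Q_\la^{2,1}$, so that the hypothesis reads
$c_0<2$. If $c_\la=O(\la)$, case (a) applies. Otherwise $\la/c_\la\to0$, since
$c_\la$ is a Puiseux series. The invariant law
$\pi_\la=(Q_\la^{2,1},Q_\la^{1,2})/c_\la$ is a bounded quotient of Puiseux series,
so it has a limit $\pi_0$. From \eqref{eq:v},
\[
\pi_\la v_\la=\pi_\la g_\la\qquad\text{and}\qquad
\big(\la+(1-\la)c_\la\big)(v_\la^1-v_\la^2)=\la(g_\la^1-g_\la^2).
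\]
Letting $\la\to0$ gives $v^1=v^2=\pi_0g_0$. The cumulated payoff equals
$\sum_{m\le M}\theta_mp_mg_{\la_m}$. It is therefore enough to show that
$\sum_{m\le M}\theta_me_m\to0$, where $e_m=|p_m^1-\pi_0^1|$.

As $c_0<2$, there is $\kappa>0$ such that $|1-c_\la|\le1-\kappa c_\la$ for small
$\la$. Fix $\ep>0$. When $\|\theta\|$ is small, every $m\le M$ satisfies
\[
|\pi^1_{\la_m}-\pi^1_0|\le\kappa\ep\qquad\text{and}\qquad
\theta_m\le\la_m\le\ep\kappa c_{\la_m}.
\]
The relation $p_{m+1}=(1-c_{\la_m})p_m+c_{\la_m}\pi_{\la_m}$ then shows that
$d_m:=\max(e_m-\ep,0)$ satisfies $d_{m+1}\le(1-\kappa c_{\la_m})d_m$. Hence
$\theta_md_m\le\ep(d_m-d_{m+1})$, and
$\sum_{m\le M}\theta_me_m\le\ep+\ep d_1\le2\ep$. This completes the proof of
Theorem~\ref{thm:main}. \qed

\subsection{The role of the hypotheses}
Every finite game is equivalent to one that satisfies $(H1)$ and $(H2)$. To see
this, attach to the state a counter modulo $3$ that increases by one at each change
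of state. Values are unchanged, and optimal strategies carry over. In the new game
no two distinct states lead to each other in one step, so both conditions hold.
The printed statement of \cite{OB20} is thus equivalent to the same statement for
all finite games, and case (b) proves it under Ziliotto's condition on the weights.

The exponent in that condition cannot be raised in general. In
Example~\ref{ex:swap} one may take $s=1$, and $D_r(\theta^{(T)})\to0$ for every
$r>1$. The next example shows that periodicity is not the only obstruction.

\begin{example}\label{ex:purg}
We use a version of the game Purgatory of Hansen, Kouck\'y and Miltersen
\cite{HKM09}. It has states $\alpha,\beta$ and absorbing states $0^*,1^*$. The reward
is $1$ at $1^*$ and $0$ elsewhere. Player~1 picks a row, Player~2 picks a column,
and the next state is
\[
\text{from }\alpha:\ \begin{pmatrix}\alpha&\beta\\ \beta&0^*\end{pmatrix},
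\qquad\qquad
\text{from }\beta:\ \begin{pmatrix}\alpha&1^*\\ 1^*&0^*\end{pmatrix}.
\]
For $0\le a<b$, the matrix $\left(\begin{smallmatrix}a&b\\b&0\end{smallmatrix}\right)$
has value $b^2/(2b-a)$, and the unique optimal strategy of each player gives
probability $b/(2b-a)$ to the first action. Let $a=v_\la^\alpha$ and $b=v_\la^\beta$,
with $0<\la<1$. Since $0\le a<1$, the Shapley equation at $\beta$ reads
$b(2-a)=1-\la$. The second column at $\alpha$ shows that $a\le(1-\la)b<b$, so the
equation at $\alpha$ reads $a(2b-a)=(1-\la)b^2$. As $\la\to0$, these two equations
force $v^\alpha=v^\beta=1$. Consequently $(x_0,y_0)$ selects the top left entry in
both states. In particular $Q_0^2=Q_0$, so the limit chain is aperiodic.

Start at $\alpha$, with the evaluation $\theta^{(T)}$ of Example~\ref{ex:swap}. At
each even stage $m<2T$ we have $\la_m=0$, so both $\alpha$ and $\beta$ lead to
$\alpha$. By induction, the state is $\alpha$ or $0^*$ at every stage of positive
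weight. The cumulated payoff is thus $0$, whereas $tv^\alpha=t$. Adding the counter
preserves all these facts and enforces $(H1)$ and $(H2)$.
\end{example}

The last example explains the restriction on optimality in Theorem~\ref{thm:main}.

\begin{example}\label{ex:opt}
In Example~\ref{ex:swap}, give Player~1 the option of staying in state $1$ with
reward $2/3$. For $0<\la<1/2$ we have $\la+\frac23(1-\la)^2<\frac23$, so staying is
the only optimal action and $v_\la^1=2/3$. Cases (a) and (c) both apply. However,
under $\theta^{(T)}$ Player~1 earns $1$ from state $1$ by alternating. Hence no pairs
of strategies are asymptotically optimal along $(\theta^{(T)})$ in the sense of
Definition~\ref{def:opt}.
\end{example}

\end{document}
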